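# Which Domains Are Separable? A Boundary Dichotomy for Separable Operator Networks with Limited Cancellation

Claude

*Autonomous unpublished manuscript*

## Abstract

Separable operator networks (SepONet) expand PDE solutions in products of univariate functions, which makes them fast on boxes. We characterize the irregular domains on which they resolve boundary layers of width $\delta$ with bounded rank and limited cancellation. The domain is Lipschitz, of any dimension, with boundary analytic almost everywhere. The network uses Cartesian coordinates and is unconstrained outside the domain.

Call a boundary point *additive* if the boundary near it is a regular level set of a sum of univariate functions. Along the additive part, any fixed relative $L^2$ accuracy is reached with rank independent of $\delta$. Along the rest, asymptotically none of the layer is captured while $r\log(B/\delta)\le\delta^{-1/4}/\log(1/\delta)$. Here $r$ is the rank and $B$ bounds the $L^2$ norm of each term on the domain. In three dimensions, rank $\delta^{-1/3}$ suffices up to logarithms, and this exponent is optimal in the worst case over a class of $C^3$ boundaries.

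For steady nonlinear diffusion with smooth positive sources on strongly convex analytic domains, the same condition decides whether convergence in $r$ is superalgebraic, provided $B\le e^r$. Rotating an ellipsoid by $45^\circ$ can change the answer.

## 1 Introduction

Operator learning replaces repeated PDE solves with one trained map from data to solutions. A DeepONet (Lu et al., 2021) combines $r$ trunk functions with input-dependent coefficients, so its accuracy is limited by the best $r$-dimensional trunk space (Lanthaler et al., 2022). SepONet (Yu et al., 2024) makes each trunk function a product of univariate factors, as in related separable models (Cho et al., 2023; Mandl et al., 2025). On boxes, this saves a great deal of time and memory.

Yu et al. prove that SepONet is universal, without estimating its rank. They name irregular geometry as a limitation and suggest splitting the domain or changing coordinates. A simpler option is to keep the Cartesian grid and ignore the points outside the domain. On which domains does this keep the rank small?

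A function that is smooth up to the boundary extends to a box, so the question is sharpest for boundary layers and boundary singularities. On the unit ball, the layer $e^{-(1-|y|^2)/\delta}$ is a single product. It is enormous outside the ball, but those values are never used. The same device works whenever the boundary has an equation $a_1(y_1)+\dots+a_d(y_d)=0$. We prove a converse: without extreme cancellation, no other boundary allows small rank, however rough or large the univariate factors are.

Immersing a domain in a box is an established practice for separated representations (González et al., 2010). In the plane, the exponential device is familiar from semiseparable matrices (Vandebril et al., 2008). Recent work uses curvilinear coordinates (Heravifard & Hejranfar, 2026) and shows that charts adapted to level sets can collapse the rank (Tran & Truong, 2026). Marcati et al. (2019) bound quantized tensor ranks for point singularities. Our geometric condition comes from web geometry (Blaschke & Bol, 1938). It also governs trilinear smoothing and sublevel set estimates (Joly et al., 1995; Christ, 2020) and nonlinear projections (Raz & Zahl, 2021). These works do not determine the domains on which a separable network has bounded rank.

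We make three contributions.

1. We determine exactly how much of a boundary layer a low-rank SepONet with limited cancellation can capture, on almost everywhere analytic Lipschitz domains. It is the part along the additive boundary (Theorem 1).
2. For a fixed operator with a power singularity at the boundary, we obtain a corresponding dichotomy of convergence rates. It is complete for strongly convex analytic domains (Theorem 2).
3. We bound the rank needed on non-additive boundaries. Under the same limit on cancellation, its exponent lies between $1/4$ and $1/3$ in three dimensions. A second obstruction in higher dimensions gives the exponent $1/2$, which is attained (Theorem 3).

## 2 Preliminaries

### 2.1 Operator Learning on Irregular Domains

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain. We assume that $S=\partial\Omega$ is real analytic near almost every point, with respect to surface measure $\sigma$. Write $\rho(y)=\operatorname{dist}(y,S)$ and $\|\cdot\|=\|\cdot\|_{L^2(\Omega)}$. For a function $F(y,t)$, put $F^\delta(y)=F(y,\rho(y)/\delta)$. Inputs range over a compact metric space $\mathcal U$. Boxes are parallel to the axes, and positive constants $c,C$ may change between occurrences.

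**Definition 1.** Operators $G_\delta:\mathcal U\to L^2(\Omega)$ form a *layer family* if

$$\sup_{u\in\mathcal U}\|G_\delta(u)-U_u^\delta\|=o(\delta^{1/2})\qquad(\delta\to0),$$

where $U_u(y,t)$ is continuous on $\mathcal U\times\overline\Omega\times[0,\infty)$ and $|U_u(y,t)|\le Ce^{-ct}$. The *layer energy* along $A\subset S$ is

$$E_u(A)=\int_A\int_0^\infty U_u(p,t)^2\,dt\,d\sigma(p).$$

By Lemma 1 below, $\|G_\delta(u)\|^2/\delta\to E_u(S)$. Thus $\delta$ is the natural unit of squared error. Section 4 gives a nonlinear PDE example.

### 2.2 Separable Operator Networks (SepONet)

A SepONet of rank $r$ has the form

$$G_\theta(u)(y)=\sum_{k=1}^r\beta_k(u)\prod_{n=1}^d\tau_{n,k}(y_n).\tag{1}$$

We allow any continuous $\beta_k$ and any locally bounded Borel functions $\tau_{n,k}$. A *product* is a function $\prod_n\tau_n(y_n)$ with such factors.

For $B\ge e$, let $\Sigma(r,B)$ be the set of sums of $r$ products, each of $L^2(\Omega)$ norm at most $B$. We say that (1) has *term size* $B$ if all its terms obey this bound for all inputs.

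The bound concerns whole terms, and only inside $\Omega$. Individual factors may be arbitrarily large. When the sum has moderate size, $\log B$ measures the number of digits lost to cancellation.

### 2.3 Separation of Variables on the Boundary

**Definition 2.** A point $p\in S$ is *additive* if, near $p$,

$$\Omega=\{\psi>0\},\qquad\psi(y)=a_1(y_1)+\dots+a_d(y_d),$$

with smooth $a_n$ and $\nabla\psi(p)\ne0$. The set of non-additive points is $S_{\rm non}$.

**Definition 3.** Suppose that, after permuting the axes, $S$ is near $p$ an analytic graph $y_d=\varphi(y_1,\dots,y_{d-1})$ with $\varphi_1\varphi_2\ne0$. Subscripts on $\varphi$ denote partial derivatives. The point $p$ is *twisted* of the first or second kind if, respectively,

$$\partial_1\partial_2\log|\varphi_1/\varphi_2|\ne0\qquad\text{or}\qquad\partial_3\log|\varphi_1/\varphi_2|\ne0\qquad\text{at }p.\tag{2}$$

The first expression is, up to a nonzero factor, the Blaschke curvature of the web cut out by the coordinate planes. The second requires $d\ge4$ and is the separability test of Leontief (1947). By Lemma 2, the twisted points form an open subset of $S$ that agrees with $S_{\rm non}$ up to a null set.

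## 3 SepONet on Irregular Domains

### 3.1 Approximation of Boundary Layers

**Theorem 1 (Boundary dichotomy).** *Let $\Omega$ be as in Section 2.1, and let $G_\delta$ be a layer family.*

*(a) For every $\varepsilon>0$, there are SepONets whose rank, term size and branch functions do not depend on $\delta$, such that*

$$\|G_\delta(u)-G_\theta(u)\|^2\le\delta\,\big(E_u(S_{\rm non})+\varepsilon\big)$$

*for all $u\in\mathcal U$ and all small $\delta$.*

*(b) Suppose that $v_\delta\in\Sigma(r_\delta,B_\delta)$ and*

$$r_\delta\log(B_\delta/\delta)\le\frac{\delta^{-1/4}}{\log(1/\delta)}.\tag{3}$$

*Then, for every $u\in\mathcal U$,*

$$\liminf_{\delta\to0}\ \delta^{-1}\|G_\delta(u)-v_\delta\|^2\ge E_u(S_{\rm non}).$$

*Proof.* See Appendix A. ∎

**Remark 1.** If $E_u(S)>0$, the best limiting relative error under (3) is exactly $(E_u(S_{\rm non})/E_u(S))^{1/2}$. When almost every boundary point is twisted, the network does asymptotically no better than predicting zero. This holds even if its trunks are tailored to a single input.

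**Remark 2.** Separability causes the obstruction. A partition of unity on $\mathcal U$ gives an unrestricted DeepONet $\sum_k\beta_k(u)U_{u_k}^\delta$ with squared error at most $\varepsilon\delta$. Its rank is independent of $\delta$ on every domain considered here.

**Remark 3.** The indicator of a box is a product. Splitting the domain into $m$ boxes and using rank $r$ on each therefore gives rank $mr$, and part (b) still applies. A change of coordinates can evade the bound, because it changes the boundary.

**Remark 4.** Univariate factors can be approximated in $L^2$ by neural networks. Branch functions can be approximated uniformly when $\mathcal U$ is a compact set of continuous functions (Chen & Chen, 1995). In that case our $L^2$ upper bounds hold for neural SepONets of the same rank. We do not estimate the widths of these networks.

### 3.2 Convergence Rates for a Fixed Operator

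The same geometry matters when the equation has no small parameter.

**Theorem 2 (Rate dichotomy).** *Let $S$ be analytic everywhere. Let $\varrho\in C^\infty(\overline\Omega)$ be positive in $\Omega$, with $\varrho=0$ and $\nabla\varrho\ne0$ on $S$. Suppose that*

$$G(u)=\varrho^\mu g_u,\qquad0<\mu<1,$$

*where $g_u>0$ on $\overline\Omega$ and $u\mapsto g_u$ is continuous into $C^\infty(\overline\Omega)$.*

*(a) If every point of $S$ is additive, there are SepONets of rank $r$ and term size $\exp(O(\log^2r))$ with $\sup_u\|G(u)-G_\theta(u)\|=O(r^{-k})$ for every $k$.*

*(b) If $S$ has a twisted point, then for each $u$ there is $c>0$ such that*

$$\|G(u)-v\|\ge c\,(N\log^2N)^{-4\mu-2}$$

*for all $v\in\Sigma(r,B)$ with $N=r\log B$ sufficiently large.*

*(c) If $\Omega$ is strongly convex, meaning that all principal curvatures are positive, then exactly one of the hypotheses in (a) and (b) holds.*

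*Proof.* See Appendix B. ∎

In particular, part (b) rules out superalgebraic convergence whenever $B\le e^r$.

### 3.3 Complexity Analysis

We next ask what rank suffices on twisted boundaries. For a worst-case statement, let $\mathcal F$ consist of the functions $\varphi$ on $[0,1]^2$ with $\|\varphi+y_1+y_2\|_{C^3}\le1/2$. These need not be analytic. Put

$$\Omega_\varphi=\{y:\ 0<y_1,y_2<1,\ -3<y_3<\varphi(y_1,y_2)\}.$$

Let $R(\varphi,\delta,\varepsilon)$ be the least number of products whose sum is within $\varepsilon\delta^{1/2}$ of $e^{(y_3-\varphi)/\delta}$ in $L^2(\Omega_\varphi)$. This definition places no limit on term size.

**Theorem 3 (Rank on twisted boundaries).** *Fix $\varepsilon>0$ and let $\delta$ be sufficiently small.*

*(a) If $d=3$, every layer family has a SepONet of rank at most $\delta^{-1/3}\log^C(1/\delta)$ and bounded term size, with squared error at most $\varepsilon\delta$ for all inputs. The constant $C$ depends on the domain, the family and $\varepsilon$.*

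*(b) If $\varepsilon\le1/60$, then*

$$c\,\delta^{-1/3}\le\sup_{\varphi\in\mathcal F}R(\varphi,\delta,\varepsilon)\le\delta^{-1/3}\log^C(1/\delta).$$

*(c) Theorem 1(b) holds with $\delta^{-1/2}$ in place of $\delta^{-1/4}$ if $S_{\rm non}$ is replaced by the set of twisted points of the second kind. This exponent cannot be increased in general. The curved face of*

$$\{y\in\mathbb R^4:\ 1<y_1,y_2,y_3<2,\ 0<y_4<y_3+y_1y_2\}$$

*consists of such points. On this domain, rank $O(\delta^{-1/2})$ and bounded term size give squared error at most $\varepsilon\delta$ for every layer family.*

*Proof.* See Appendix C. ∎

## 4 Examples

### 4.1 Equations

We use steady equations of two of the types tested by Yu et al.

**Diffusion-reaction.** Let $f\in C^1(\mathbb R)$ satisfy $f(0)=0$ and $f'\ge1$, and let $\mathcal U\subset C(\overline\Omega)$ be compact. The solution operators $u\mapsto s$ of

$$-\delta^2\Delta s+f(s)=0\ \text{ in }\Omega,\qquad s=u\ \text{ on }S\tag{4}$$

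form a layer family (Appendix D).

**Nonlinear diffusion.** Let $S$ be analytic, and let $\mathcal U\subset C^\infty(\overline\Omega)$ be a compact set of positive functions. The positive solution of

$$-\nabla\cdot(s\nabla s)=u\ \text{ in }\Omega,\qquad s=0\ \text{ on }S\tag{5}$$

is $s=\sqrt{2w}$, where $-\Delta w=u$ and $w|_S=0$. By elliptic regularity and Hopf's lemma, $w/\varrho$ is smooth and positive on $\overline\Omega$ and depends continuously on $u$. Theorem 2 applies with $\mu=1/2$.

### 4.2 Geometries

| Domain | Boundary | Reason |
|---|---|---|
| Planar domain, or its product with a time interval | Additive almost everywhere | A graph is $\varphi(y_1)-y_2=0$ |
| Polyhedron in any position | Additive almost everywhere | Faces are affine |
| Ball or axis-aligned ellipsoid | Additive everywhere | The quadratic form is diagonal |
| Solid torus about the $y_3$ axis | Additive almost everywhere | Locally $y_1^2+y_2^2=g(y_3)$ |
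| Ellipsoid $y_1^2+y_1y_2+y_2^2+y_3^2<1$ | Twisted almost everywhere | See below |

On the last ellipsoid, $\varphi_1/\varphi_2=(2y_1+y_2)/(y_1+2y_2)$. The first expression in (2) equals

$$\frac{2}{(y_1+2y_2)^2}-\frac{2}{(2y_1+y_2)^2},$$

which is nonzero almost everywhere. For equation (4) with nonzero boundary data, every SepONet obeying (3) therefore has relative error at least $1-o(1)$. For equation (5) with polynomial term size, the error is at least $r^{-4}$ up to logarithms.

A rotation by $45^\circ$ about the $y_3$ axis aligns this ellipsoid with the axes. Bounded rank then suffices for (4), and convergence for (5) becomes superalgebraic.

## 5 Discussion

Classical separation of variables needs boundaries made of coordinate surfaces. For the problems studied here, SepONet needs only an additive boundary equation, and (2) tests for one before training. If the test finds no twisted points, masking the grid keeps the rank of a layer bounded. If it finds some, a change of coordinates or of decoder is needed to avoid polynomial cost in rank or precision.

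The constructions suggest exponential output activations for the trunks. Their factors can have size $e^{C/\delta}$ in Theorem 1 and can be larger in Theorem 3. Products should therefore be evaluated by adding logarithms. Our results concern representation and do not show that training finds these networks.

Three questions remain open here. We do not know whether the dependence on $\log B$ can be removed from the lower bounds for a fixed domain. For a fixed twisted surface in $\mathbb R^3$, we have not closed the gap between $1/4$ and $1/3$. Finally, Theorem 2 does not decide the rate on boundaries that are additive almost everywhere but not everywhere.

## Appendix A: The Boundary Dichotomy

### A.1 Preliminaries and Auxiliary Results

**Lemma 1.** *If $F$ is continuous on $\overline\Omega\times[0,\infty)$ and $|F|\le Ce^{-ct}$, then*

$$\delta^{-1}\int_\Omega F^\delta\,dy\to\int_S\int_0^\infty F\,dt\,d\sigma.$$

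*Convergence is uniform if $F$ is also jointly continuous in a compact parameter, with the same $C,c$.*

*Proof.* Use a partition of unity. Interior pieces contribute exponentially little. In a rotated Lipschitz chart, substitute $y=(y',\varphi(y')-\delta t)$. Then $\rho/\delta\ge c't$, and $\rho/\delta\to t/\sqrt{1+|\nabla\varphi|^2}$ wherever $\varphi$ is differentiable. Dominated convergence gives the limit.

For uniformity, note that the family is compact in the norm $\sup e^{ct/2}|F|$, and the normalized integrals are uniformly bounded functionals in this norm. ∎

The next lemma is the classical test for additivity.

**Lemma 2.** *No twisted point is additive, and almost every non-additive point is twisted.*

*Proof.* At an additive point, implicit differentiation gives $\varphi_1/\varphi_2=a_1'(y_1)/a_2'(y_2)$. Both expressions in (2) vanish.

Conversely, consider an analytic graph over a box, and discard the variables on which $\varphi$ does not depend. The remaining derivatives $\varphi_n$ are nonzero off a null set. For each choice of indices, the expressions in (2) are quotients of analytic functions. If one of them is not identically zero, almost every point of the graph is twisted.

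Suppose they all vanish, and work near a point where the remaining $\varphi_n$ are nonzero. With at most one variable, the graph is already additive. Otherwise, $\log|\varphi_i/\varphi_1|$ depends only on $(y_1,y_i)$ and has zero mixed derivative. Its $y_1$ derivative is the same for all $i\ne1$, because $\partial_1\log|\varphi_i/\varphi_j|=0$ for $i,j\ne1$. Hence $\varphi_i/\varphi_1=a_i'(y_i)/a_1'(y_1)$ for functions with $a_n'\ne0$.

The gradients of $\varphi$ and $\sum_na_n$ are now parallel. Locally, therefore,

$$\textstyle\sum_na_n(y_n)=b(\varphi),\qquad b'\ne0.\tag{6}$$

So $\pm(\sum_na_n(y_n)-b(y_d))$ is an additive defining function. ∎

We need a weighted sublevel set estimate. The count of rectangles follows Carbery et al. (1999). Christ (2020) proves related estimates for curved webs.

**Lemma 3.** *Let $Q\subset\mathbb R^{d-1}$ be a closed box on which $\varphi$ is smooth, $\varphi_1\varphi_2\ne0$, and one condition in (2) holds throughout. Put $\alpha=1/4$ for the first condition and $\alpha=1/2$ for the second. Let $a_n,b$ be Borel functions with values in $[-\infty,\infty)$, and let $0\le m\le1$ be Borel. Suppose that $0<\ell<1/2$ and*

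$$\int_{\varphi(Q)\cap b^{-1}(J)}m(z)\,dz\le\ell\quad\text{for every interval }J\text{ of length }8.\tag{7}$$

*Then $F=m(\varphi)\,\mathbf 1\{|\sum_na_n(y_n)+b(\varphi)|\le1\}$ satisfies*

$$\int_QF\le C\ell^\alpha\log^{1/2}(1/\ell),$$

*where $C$ depends only on $\varphi$ and $Q$.*

*Proof.* Write $R=\varphi_1/\varphi_2$, and denote the first two variables by $x,y$.

*First kind.* Fix all other variables. Two applications of Cauchy–Schwarz give

$$\Big(\iint F\Big)^4\le C\int\prod_{i,j=1}^2F(x_i,y_j)\,dx_1\,dx_2\,dy_1\,dy_2.$$

Put $z_{ij}=\varphi(x_i,y_j)$. Where the integrand is nonzero,

$$|b(z_{11})+b(z_{22})-b(z_{12})-b(z_{21})|\le4.$$

Thus it is at most $m(z_{22})\mathbf 1\{b(z_{22})\in J\}$, where $J$ has length $8$ and depends only on $z_{11},z_{12},z_{21}$.

Change variables to $(x_1,z_{11},z_{12},z_{21})$. Since $\varphi$ is strictly monotone in $x$ and in $y$, this map is injective. Its Jacobian is bounded away from zero. For fixed $z_{11},z_{12},z_{21}$, the variables $y_1,y_2,x_2$ are monotone functions of $x_1$, and the admissible $x_1$ form an interval. With $R_{ij}=R(x_i,y_j)$,

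$$\frac{dy_j}{dx_1}=-R_{1j},\qquad\frac{dx_2}{dx_1}=\frac{R_{11}}{R_{21}},\qquad\frac{dz_{22}}{dx_1}=\varphi_2(x_2,y_2)R_{12}\Big(\frac{R_{11}R_{22}}{R_{12}R_{21}}-1\Big).$$

The logarithm of the last quotient is $\int_{x_1}^{x_2}\int_{y_1}^{y_2}\partial_1\partial_2\log|R|$. Hence

$$|dz_{22}/dx_1|\ge c\,|x_2-x_1||y_2-y_1|\ge c\,|z_{21}-z_{11}||z_{12}-z_{11}|.$$

Off a null set of parameters, $z_{22}$ is therefore monotone in $x_1$. By (7), the integral in $x_1$ is at most

$$C\min\Big\{1,\frac{\ell}{|z_{21}-z_{11}||z_{12}-z_{11}|}\Big\}.$$

This integrates to at most $C\ell\log^2(1/\ell)$. Take fourth roots and integrate in the fixed variables.

*Second kind.* Denote the third variable by $t$ and fix the rest. Cauchy–Schwarz gives

$$\Big(\iiint F\Big)^2\le C\int F(x,y,t)F(x,y,t')\,dx\,dy\,dt\,dt'.$$

Put $z=\varphi(x,y,t)$ and $z'=\varphi(x,y,t')$, and replace the variable $y$ by $z$. On the support, $b(z')$ lies in an interval of length $4$ determined by $z,t,t'$. With these fixed, $x$ ranges over an interval on which

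$$|dz'/dx|=|\varphi_2(x,y,t')|\,|R(x,y,t')-R(x,y,t)|\ge c|t-t'|.$$

The integral in $x$ is at most $C\min\{1,\ell/|t-t'|\}$. This integrates to at most $C\ell\log(1/\ell)$, and the claim follows. ∎

**Lemma 4.** *Let $G_\delta$ be a layer family and $K\subset S$ be compact. Near each point of $K$, suppose that $\Omega=\{\psi>0\}$ for a given smooth $\psi$ with nonzero gradient. For each $\varepsilon>0$, some finite sum of terms*

$$\beta(u)\,y^\nu\,\mathbf 1_D(y)\,e^{-\lambda\psi(y)/\delta}\tag{8}$$

*has squared distance at most $\delta(E_u(S\setminus K)+\varepsilon)$ from $G_\delta(u)$, for all $u$ and all small $\delta$. Here $\beta$ is continuous, $y^\nu$ is a monomial, $\lambda>0$, and $D$ is a box around a point of $K$, as small as we wish. None of these depends on $\delta$.*

*Proof.* Cover $K$ by finitely many small open boxes $D_i$ with defining functions $\psi_i$. The ratio $\rho/\psi_i$ extends to a positive continuous function $q_i$ on $\overline D_i\cap\overline\Omega$. Choose continuous $\chi_i\ge0$ supported in $D_i$, such that $\chi=\sum_i\chi_i\le1$ and $\chi=1$ on $K$. Set

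$$F_i(u,y,t)=\chi_i(y)\,U_u(y,q_i(y)t).$$

For some $\kappa>0$ we have $|F_i|\le Ce^{-2\kappa t}$. Thus $e^{\kappa t}F_i$ is continuous on the compact space $\mathcal U\times(\overline D_i\cap\overline\Omega)\times[0,\infty]$. By Stone–Weierstrass, it is within any $\epsilon_1>0$ of a finite sum of functions $\beta(u)y^\nu e^{-jt}$ with integers $j\ge0$.

Multiply by $\mathbf 1_{D_i}e^{-\kappa t}$, substitute $t=\psi_i/\delta$, and sum over $i$. The result approximates $\chi U_u^\delta$ within $C\epsilon_1\delta^{1/2}$. By Lemma 1, $\|(1-\chi)U_u^\delta\|^2\le\delta(E_u(S\setminus K)+o(1))$ uniformly in $u$. Take $\epsilon_1$ small and use Definition 1. ∎

### A.2 Low-Rank Functions Cannot Concentrate at a Twisted Boundary

A curve in the plane is additive, so no single planar slice reveals the obstruction. We bound concentration in each slice by a determinant, reduce the determinant to the individual terms, and then apply Lemma 3 across slices. The use of a log-determinant as a potential is borrowed from online learning (Abbasi-Yadkori et al., 2011).

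**Proposition 1.** *Let $p$ be twisted, with $\alpha$ as in Lemma 3. There are a neighborhood $V$ of $p$ and a constant $C$ such that, for all small $w>0$ and all $v\in\Sigma(r,B)$,*

$$\int_{V\cap\Omega\cap\{\rho<w/C\}}\rho\,|v|\le Cw^{3/2}\gamma^{1/2}\big(\|v\|+w^{1/2}\big),\qquad\gamma=r\log\frac{rB}{w}\cdot w^\alpha\log^{1/2}\frac1w.$$

*The constants do not depend on $r$ or $B$.*

*Proof.* **Step 1: slices.** Permute and reflect the axes, and write $y=(x,\eta,z)$ with $\eta\in\mathbb R^{d-2}$. Near $p$ we then have $\Omega=\{z<\varphi(x,\eta)\}$ and $0<c\le\varphi_1\le L$. Choose a small box $Q=[x_-,x_+]\times Q'$ around the projection of $p$ on which Lemma 3 applies. Choose also $z_-<\min_Q\varphi$ so that the region $z_-<z<\varphi$ over $Q$ lies in $\Omega$.

Write

$$v=\sum_{k=1}^rf_k(x)q_k(\eta)h_k(z),\qquad\Lambda=\log(rB/w),$$

where each $q_k$ is a product. Call $\eta\in Q'$ *good* if every term has $L^2$ norm at most $e^\Lambda$ on the slice of $\Omega$ at $\eta$. By Markov's inequality, the other $\eta$ have measure at most $rB^2e^{-2\Lambda}\le w^2$.

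Fix a good $\eta$ and omit it from the notation. With $h=(h_1,\dots,h_r)^\top$, define

$$p_k(x)=e^\Lambda|q_k|\,\|f_k\|_{L^2(x,x_+)},\qquad P(x)=\operatorname{diag}(p_k(x)),$$

$$X(x,\zeta)=P(x)\Big(\int_{z_-}^\zeta hh^\top dz\Big)P(x).$$

The rectangle $(x,x_+)\times(z_-,\varphi(x))$ lies in the slice. Therefore

$$X_{kk}(x,\varphi(x))\le e^{4\Lambda}.\tag{9}$$

For $x\ge x_-+w$, define the nonnegative quantities

$$g(x)=\log\frac{\det(I+X(x,\varphi(x)))}{\det(I+X(x,\varphi(x-w)))},\qquad g_k(x)=\log\frac{1+X_{kk}(x,\varphi(x))}{1+X_{kk}(x,\varphi(x-w))}.$$

**Step 2: reduction to single terms.** Let

$$H(x,\zeta)=\sum_k\log(1+X_{kk})-\log\det(I+X).$$

Hadamard's inequality and (9) give $0\le H(x,\varphi(x))\le5r\Lambda$. Regard $H$ as a function of the $p_k$. Then

$$\frac{\partial H}{\partial\log p_k}=2\Big([(I+X)^{-1}]_{kk}-\frac1{1+X_{kk}}\Big)\ge0,$$

since $(A^{-1})_{kk}A_{kk}\ge1$ for every positive definite $A$. By continuity, $H$ is nondecreasing in each $p_k\ge0$. Each $p_k$ is nonincreasing in $x$, so $H(x,\zeta)$ is too. It follows that

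$$\begin{aligned}g(x)-\sum_kg_k(x)&=H(x,\varphi(x-w))-H(x,\varphi(x))\\&\le H(x-w,\varphi(x-w))-H(x,\varphi(x)).\end{aligned}$$

The right side telescopes under integration, which gives

$$\int_{x_-+w}^{x_+}g\,dx\le5r\Lambda w+\sum_k\int_{x_-+w}^{x_+}g_k\,dx.\tag{10}$$

**Step 3: use of the geometry.** Put

$$A_k(x,\eta)=\frac{\log\big(|q_k(\eta)|\,\|f_k\|_{L^2(x,x_+)}\big)}{2\Lambda},\qquad b_k(z)=\frac{\log\|h_k\|_{L^2(z_-,z)}}{2\Lambda}.$$

The function $A_k$ is a sum of univariate functions, and $b_k$ is nondecreasing. Also $X_{kk}=\exp(2\Lambda+4\Lambda(A_k+b_k))$. On $\varphi(Q)$, let

$$m_k(z)=\min\{1,\ b_k(z)-b_k(z-Lw)\},$$

with $m_k(z)=1$ if $b_k(z-Lw)=-\infty$.

Condition (7) holds with $\ell=9Lw$. Indeed, the set in (7) is an interval. Its initial part of length $Lw$ contributes at most $Lw$. On the rest, the integral of $b_k(z)-b_k(z-Lw)$ telescopes to at most $8Lw$.

On good slices, (9) gives $A_k+b_k(\varphi)\le1/2$. If $A_k+b_k(\varphi)<-1$, then $g_k\le e^{-2\Lambda}$. Otherwise $|A_k+b_k(\varphi)|\le1$, and

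$$g_k\le\min\{5\Lambda,\ 4\Lambda(b_k(\varphi)-b_k(\varphi-Lw))\}\le5\Lambda\,m_k(\varphi).$$

Apply Lemma 3 to each $k$ and use (10). We obtain

$$\int_{\eta\text{ good}}\int_{x_-+w}^{x_+}g\,dx\,d\eta\le C\gamma.\tag{11}$$

**Step 4: concentration.** Fix a good $\eta$ and $x\in[x_-+w,x_+-w]$. Put $M=I+X(x,\varphi(x))$ and $M'=I+X(x,\varphi(x-w))$. The eigenvalues of $M^{-1/2}M'M^{-1/2}$ lie in $(0,1]$ and have product $e^{-g(x)}$. Each is at least $1-g(x)$, so

$$M-M'\preceq g(x)M.\tag{12}$$

For $x'>x$, put $\xi_k(x')=f_k(x')q_k/p_k(x)$, or zero if $p_k(x)=0$. For almost every $x'>x$ we have $v(x',z)=\xi(x')^\top P(x)h(z)$. Moreover, $\int_x^{x_+}|\xi|^2\le re^{-2\Lambda}\le w^2$.

Apply (12) to $\xi(x')$ and integrate over $x<x'<x+w$. On the rectangle $\mathcal R_x=(x,x+w)\times(\varphi(x-w),\varphi(x))$, this gives

$$\int_{\mathcal R_x}v^2\le g(x)\Big(w^2+\int_x^{x+w}\!\!\int_{z_-}^{\varphi(x)}v^2\,dz\,dx'\Big).$$

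The rectangle has area at most $Lw^2$. Use Cauchy–Schwarz first on $\mathcal R_x$ and then in $(x,\eta)$. By (11),

$$\int_{\eta\text{ good}}\int_{x_-+w}^{x_+-w}\Big(\int_{\mathcal R_x}|v|\Big)dx\,d\eta\le Cw\,\gamma^{1/2}\big(w^2+w\|v\|^2\big)^{1/2}.\tag{13}$$

In a small neighborhood $V$ of $p$, each point $(x',\eta,z)\in\Omega$ satisfies $z=\varphi(x'-t,\eta)$ for a unique $t>0$. This *horizontal depth* obeys $\rho\le t\le C\rho$. If $t<w$, the point lies in $\mathcal R_x$ for every $x\in(x'-t,x')$. Thus (13) bounds the contribution of the good slices to the desired integral.

The other slices meet $V\cap\{0<t<w\}$ in a set of volume at most $Cw^3$. They contribute at most $Cw^{5/2}\|v\|$. Since $w\le\gamma^{1/2}$, the proof is complete. ∎

### A.3 Proof of Theorem 1

**(a)** Choose a compact set $K$ of additive points such that $E_u(S\setminus K)\le E_u(S_{\rm non})+\varepsilon/2$ for all $u$. Apply Lemma 4 with additive defining functions and accuracy $\varepsilon/2$. Each term (8) is $\beta(u)$ times a product. It is bounded on $\Omega$ independently of $\delta$, because $\psi>0$ on $D\cap\Omega$.

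**(b)** Pass to a sequence realizing the lower limit. We may assume that $\|v_\delta\|=O(\delta^{1/2})$, since otherwise that limit is infinite.

Let $T$ be the set of twisted points, and take a nonzero $W\in C_c(T\times(0,\infty))$. Extend $W$ continuously, with compact support in $(\bigcup_iV_i)\times(0,\infty)$ for finitely many neighborhoods $V_i$ from Proposition 1. Then $|W^\delta|\le C\rho/\delta$, and $W^\delta$ vanishes where $\rho>C\delta$.

Apply the proposition with $w$ a large fixed multiple of $\delta$. Condition (3) gives $\gamma=O(\log^{-1/2}(1/\delta))$. Therefore $\langle v_\delta,W^\delta\rangle=o(\delta)$. Cauchy–Schwarz and Lemma 1 now yield

$$\liminf\ \delta^{-1/2}\|G_\delta(u)-v_\delta\|\ge\frac{|\langle U_u,W\rangle_{L^2(S\times(0,\infty))}|}{\|W\|_{L^2(S\times(0,\infty))}}.$$

The supremum over $W$ is $E_u(T)^{1/2}$. By Lemma 2, $E_u(T)=E_u(S_{\rm non})$. ∎

## Appendix B: Proof of Theorem 2

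**(a)** We use a standard exponential sum; compare Beylkin & Monzón (2010). For $t\ge0$,

$$t^\mu=c_\mu\int_0^\infty(1-e^{-\lambda t})\lambda^{-1-\mu}\,d\lambda.$$

On a bounded range of $t$, discarding $\lambda\notin[2^{-n},2^n]$ costs $O(e^{-cn})$. On each remaining dyadic interval, use the $n$-point Gauss rule for the weight $\lambda^{-1-\mu}$.

The function $\lambda\mapsto1-e^{-\lambda t}$ is bounded by $2$ in the right half-plane. Its Taylor polynomial of degree $2n-1$ at the midpoint therefore has error $O(9^{-n})$ on the interval. The quadrature weights are positive, with total $O(2^n)$. So $t^\mu$ is approximated within $O(e^{-cn})$ by $O(n^2)$ exponentials $e^{-\lambda t}$, with $\lambda\ge0$ and coefficients $O(2^n)$.

Take a smooth partition of unity on $\overline\Omega$, subordinate to finitely many small boxes $D$. Each piece of $G(u)$ has the form $\psi^\mu\tilde g_u$. Here $\psi$ is an additive defining function, or $\psi=1$ on an interior box. A linear smooth extension gives $\tilde g_u\in C_c^\infty(D)$, depending continuously on $u$.

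The Fourier series of $\tilde g_u$ on $D$, truncated to $m$ real products, has uniform error $O(m^{-k})$ for every $k$. Multiply it by $\mathbf 1_D$ and by the exponential sum for $\psi^\mu$. Choosing $n=\lceil\log^2r\rceil$ and $m=\lfloor cr/n^2\rfloor$ proves (a).

**(b)** Work in the coordinates of Proposition 1, on a small box $D\subset V$ around the twisted point. There $s=G(u)=t^\mu\tilde g$, where $t$ is the horizontal depth and $\tilde g$ is smooth and positive. Define

$$Zv(y)=\delta^{-\mu}\mathbf 1_D(y)\big(v(y)-2v(y+\delta e_1)+v(y+2\delta e_1)\big).$$

The shifts move points of $D\cap\Omega$ into $\Omega$, so $\|Zv\|\le4\delta^{-\mu}\|v\|$. The operator $Z$ also maps products to products. Hence it maps $\Sigma(r,B)$ into $\Sigma(r,4B/\delta)$.

The product rule for differences gives, on $D\cap\Omega$,

$$Zs=\tilde g\,F(t/\delta)+O(\delta),\qquad F(a)=a^\mu-2(a+1)^\mu+(a+2)^\mu.$$

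The function $F$ is negative and belongs to $L^2(0,\infty)$. Consequently,

$$\|Zs\|=O(\delta^{1/2}),\qquad\int_{\Omega\cap\{\rho<\delta\}}\rho\,|Zs|\ge c\delta^2.\tag{14}$$

Suppose that (b) fails along a sequence with $N\to\infty$. Put $\delta=(N\log^2N)^{-4}$, so that $\|s-v\|=o(\delta^{\mu+1/2})$. Then $\|Zs-Zv\|=o(\delta^{1/2})$, and $Zv$ satisfies (14) with a smaller constant.

Apply Proposition 1 to $Zv$, with $w$ a large fixed multiple of $\delta$. Since $r\le N$,

$$\gamma\le C\,N\log N\cdot\delta^{1/4}\log^{1/2}N\to0.$$

The integral in (14), with $Zv$ in place of $Zs$, is therefore $o(\delta^2)$. This is a contradiction.

**(c)** The hypotheses exclude each other by Lemma 2. For $d=2$, every point is additive. Suppose that $d\ge3$ and that no point is twisted.

Near any $p\in S$, write $S$ as a graph $y_d=\varphi$ over a small box. The Hessian of $\varphi$ is definite, so $(\varphi_1,\dots,\varphi_{d-1})$ are local coordinates. On the dense set where they are all nonzero, (6) holds locally. There $\Gamma=-\varphi_{12}/(\varphi_1\varphi_2)$ equals $(b''/b')(\varphi)$, and

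$$d\Gamma\wedge d\varphi=0,\qquad\varphi_{ij}+\Gamma\varphi_i\varphi_j=0\quad(i\ne j).\tag{15}$$

We claim that $\varphi_{12}=0$ wherever $\varphi_1=0$. Otherwise, there is a point with $\varphi_1=0$ and $\varphi_2\varphi_{12}\ne0$. Near it, $1/\Gamma$ is analytic, and (15) gives $d\varphi_1\wedge d\varphi=0$ at that point by continuity. But the coefficient of $dy_1\wedge dy_2$ there is $\varphi_{11}\varphi_2\ne0$. This proves the claim.

The same argument applies where $\varphi_2=0$. Thus $\varphi_{12}$ is divisible by $\varphi_1\varphi_2$, the function $\Gamma$ is analytic, and (15) holds on the whole box.

Near $p$, we have $\Gamma=\Gamma_0(\varphi)$ for an analytic $\Gamma_0$. This is immediate if $\nabla\varphi\ne0$ at $p$. Otherwise, the analytic Morse lemma gives coordinates $\xi\in\mathbb R^{d-1}$ in which $\varphi=\text{const}\pm|\xi|^2$. Spheres are connected because $d-1\ge2$. So $\Gamma$ is radial, and hence is an analytic function of $|\xi|^2$.

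Solve $b''=\Gamma_0b'$ with $b'\ne0$. By (15), all mixed second derivatives of $b(\varphi)$ vanish. Hence $b(\varphi)$ is a sum of univariate functions, and $\pm(b(\varphi)-b(y_d))$ shows that $p$ is additive. ∎

## Appendix C: Rank on Twisted Boundaries

### C.1 Gluing Local Products

Small patches of a surface in $\mathbb R^3$ are nearly additive. We merge many patches into one product by sending the cross terms either to zero or outside the domain. This adapts Strassen's combinatorial degeneration (Bürgisser et al., 1997, Chapter 15). The local additive approximation with cubic error is classical; see Christ (2020, Section 3).

**Lemma 5.** *Let $D\subset\mathbb R^3$ be a box. Suppose that $\|\varrho\|_{C^3(D)}\le A$ and $|\partial_n\varrho|\ge1/A$ on $D$ for $n=1,2,3$. For small $\delta$, some sum $v$ of at most $\delta^{-1/3}\log^C(1/\delta)$ nonnegative products, all vanishing off $D$, satisfies*

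$$\|v-e^{-\varrho/\delta}\|_{L^2(D\cap\{\varrho>0\})}\le C\delta^{1/2}/\log(1/\delta).$$

*The constants depend only on $A$ and $D$.*

*Proof.* **Subdivision.** Put $h_0=(\delta/\log(1/\delta))^{1/3}$ and $h_{i+1}=\sqrt{h_i}$. Stop at the first $m$ with $h_m\ge1/2$, so that $m=O(\log\log(1/\delta))$. The box $D$ has level $m$.

Given a box of level $i+1$, let $\nu=\nabla\varrho$ at its center. Its children, of level $i$, are its intersections with the sets

$$\{y:\ j_nh_i\le\nu_ny_n<(j_n+1)h_i\text{ for }n=1,2,3\},\qquad j\in\mathbb Z^3.$$

Keep the children that meet $\{0<\varrho\le h_0\}$. Boxes of level $i$ have diameter $O(h_i)$.

On the parent, $\varrho$ is affine up to $O(h_{i+1}^2)=O(h_i)$. Hence there are a number $a$, depending on the parent, and a fixed constant $C_1$ with the following properties. Kept children satisfy $|j_1+j_2+j_3-a|\le C_1$. All children meeting $\{\varrho>0\}$ satisfy $j_1+j_2+j_3\ge a-C_1$.

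**Local products.** At the center $p$ of a kept box of level $0$, solve

$$\partial_i\partial_j\varrho+l_j\,\partial_i\varrho+l_i\,\partial_j\varrho=0\qquad(1\le i<j\le3)$$

for $l\in\mathbb R^3$. The determinant is $\pm2\,\partial_1\varrho\,\partial_2\varrho\,\partial_3\varrho$, so $|l|\le C$.

Let $\psi$ be the quadratic Taylor polynomial of $\varrho(y)(1+l\cdot(y-p))$ at $p$. It has no mixed terms, so $e^{-\psi/\delta}$ is a product. Where $\varrho>0$ in the box, $|\psi-\varrho|\le C(h_0\varrho+h_0^3)$. Hence

$$|e^{-\psi/\delta}-e^{-\varrho/\delta}|\le C(h_0+h_0^3/\delta)\,e^{-\varrho/(2\delta)}.$$

Let $f$ equal $e^{-\psi/\delta}$ on each kept box of level $0$, and zero elsewhere. The omitted points with $\varrho>0$ have $\varrho>h_0$. Thus $f$ has the required accuracy.

**Merging.** We claim that the restriction of $f$ to a kept box of level $i$ is a uniform limit, on $\{\varrho>0\}$, of sums of $R_i$ nonnegative products vanishing off that box. Here $R_0=1$ and $R_{i+1}\le C(h_{i+1}/h_i)R_i$.

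Fix an integer $q>2C_1$. Group the kept children of a parent into cosets of $q\mathbb Z(1,1,-2)$. A coset is determined by $j_1+j_2+j_3$, $j_1-j_2$ and $j_1\bmod q$. There are therefore $O(h_{i+1}/h_i)$ groups.

Index one group by $j^0+qt(1,1,-2)$, where $j^0$ is kept and $t$ ranges over a finite set of integers. For each $t$, take a product $\prod_nf_{n,t}(y_n)$ whose factors are nonnegative and vanish off the sides of that child. Consider the single product

$$\prod_{n=1}^3\sum_te^{-MW_n(t)}f_{n,t}(y_n),\qquad W_1(t)=W_2(t)=Kt+t^2,\quad W_3(t)=-2Kt-2t^2.\tag{16}$$

The cross term $(t_1,t_2,t_3)$ lives on a child whose index sum is $j^0_1+j^0_2+j^0_3+q(t_1+t_2-2t_3)$. There are three cases.

- If $t_1+t_2<2t_3$, this child misses $\{\varrho>0\}$.
- If $t_1+t_2>2t_3$, then $\sum_nW_n(t_n)>0$ once $K$ is large enough.
- If $t_1+t_2=2t_3$, then $\sum_nW_n(t_n)=(t_1-t_2)^2/2$. This vanishes only when $t_1=t_2=t_3$.

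As $M\to\infty$, the product (16) therefore tends uniformly on $\{\varrho>0\}$ to $\sum_t\prod_nf_{n,t}$. Apply this to each of the $R_i$ terms in each group. The claim follows by induction.

Finally, $R_m\le C^m/h_0\le\delta^{-1/3}\log^C(1/\delta)$. ∎

### C.2 Proof of Theorem 3

**(a)** By Lemma 2, we can choose a compact set $K$ of additive and twisted points with $E_u(S\setminus K)\le\varepsilon/4$ for all $u$. Apply Lemma 4 with accuracy $\varepsilon/4$. Use additive defining functions at additive points and signed distance at twisted points.

At a twisted point in $\mathbb R^3$, all three components of the normal are nonzero. Lemma 5, with $\delta/\lambda$ in place of $\delta$, thus approximates each remaining function $\mathbf 1_De^{-\lambda\rho/\delta}$ within $o(\delta^{1/2})$. The number of these functions does not depend on $\delta$. Term size is bounded because each nonnegative product is at most the sum containing it.

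**(b)** The upper bound is Lemma 5 with $\varrho=\varphi-y_3$.

For the lower bound we count sign patterns, a method applied to tensors by Malykhin (2022). Warren (1968) proves that $M$ real polynomials of degree at most $3$ in $P\le M$ variables realize at most $(12eM/P)^P$ sign patterns without zeros.

Choose $\chi\in C_c^\infty((0,1)^2)$ with $0\le\chi\le1$ and $\chi=1$ on $[1/4,3/4]^2$. Let $m=\lfloor c\delta^{-1/3}\rfloor$. If $c$ is small, then for every $\omega\in\{0,1\}^{m\times m}$ the function

$$\varphi_\omega=-y_1-y_2+3\delta\sum_{i,j=0}^{m-1}\omega_{ij}\,\chi(my_1-i,\ my_2-j)$$

belongs to $\mathcal F$. For $\xi\in[1/4,3/4]^2\times(0,1/4)$, consider the $m^2$ points

$$y_1=\frac{i+\xi_1}m,\qquad y_2=\frac{j+\xi_2}m,\qquad y_3=-y_1-y_2-\delta\xi_3.$$

The target equals $e^{-\xi_3-3\omega_{ij}}$ there. This exceeds $3/4$ if $\omega_{ij}=0$ and is below $1/4$ if $\omega_{ij}=1$.

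Suppose that $v$ has rank $r$ and error at most $\varepsilon\delta^{1/2}$. For different $(i,j)$, the maps $\xi\mapsto y$ have disjoint images and Jacobian $\delta/m^2$. For some $\xi$, the squared errors at the $m^2$ points therefore sum to at most $16\varepsilon^2m^2$. The test $v>1/2$ then recovers all but $256\varepsilon^2m^2\le m^2/10$ entries of $\omega$. Multiplying $v$ by a number slightly below $1$ removes ties without changing this test.

The sampled values have the form $\sum_{k\le r}a_{k,i}b_{k,j}c_{k,i+j}$. They are $M=m^2$ fixed cubic polynomials in at most $P=4mr$ variables. A Hamming ball of radius $M/10$ has at most $2^{M/2}$ elements. If rank $r$ works for every $\omega$, then either $P>M$ or $(12eM/P)^P\ge2^{M/2}$. Both cases give $P\ge cM$, and hence $r\ge cm$.

**(c)** For the lower bound, repeat the proof of Theorem 1(b) with $\alpha=1/2$.

On the curved face of the example, $\varphi_1/\varphi_3=y_2$ and $\partial_2\log y_2\ne0$. Its points are therefore of the second kind. Apply Lemma 4 as in (a), with $\psi=y_3+y_1y_2-y_4$ on this face and affine defining functions on the other faces.

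It suffices to approximate $e^{-y_1y_2/\delta}$ on a bounded set, to any fixed relative accuracy, by $O(\delta^{-1/2})$ positive products. Poisson summation gives, uniformly in $a$,

$$\frac\kappa{\sqrt{2\pi}}\sum_{t\in\kappa\sqrt\delta\,\mathbb Z}e^{-(t-a)^2/(2\delta)}=1+O(e^{-2\pi^2/\kappa^2})\qquad(0<\kappa\le1).$$

Take $a=y_1-y_2$ and fix $\kappa$ small. Restricting the sum to $|t|\le C$ changes it by $o(1)$ and leaves $O(\delta^{-1/2})$ terms. After multiplication by $e^{-y_1y_2/\delta}$, the mixed term in each exponent cancels. Each summand is then a positive product. ∎

## Appendix D: The Diffusion-Reaction Layer

We verify that (4) defines a layer family. Standard sub- and supersolution theory gives a unique solution $s\in C^2(\Omega)\cap C(\overline\Omega)$. It satisfies $|s|\le M$, where $M=\sup_{u\in\mathcal U}\|u\|_\infty$.

Put $\Phi(a)=\int_0^af\ge a^2/2$, and let $\vartheta(a,t)$ solve

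$$\partial_t\vartheta=-\operatorname{sgn}(\vartheta)\sqrt{2\Phi(\vartheta)},\qquad\vartheta(a,0)=a.$$

The right side is locally Lipschitz, so $\vartheta$ is continuous in $(a,t)$. It satisfies $\partial_t^2\vartheta=f(\vartheta)$ and $|\vartheta|\le|a|e^{-t}$. We take $U_u(y,t)=\vartheta(u(y),t)$.

For $q\in\Omega$ and $R>0$, the barrier

$$b(y)=\frac{\sum_n\cosh((y_n-q_n)/\delta)}{\cosh(R/(\sqrt d\,\delta))}$$

satisfies $\delta^2\Delta b=b$, and $b\ge1$ on $|y-q|=R$. With $R=\rho(q)$, the maximum principle gives $|s(q)|\le Mb(q)\le Ce^{-c\rho(q)/\delta}$.

Let $K$ be a compact set of analytic boundary points. Fix $R$ so small that $\rho$ is $C^2$, with bounded Laplacian, on the part of $\Omega$ within $2R$ of $K$. For $q\in\Omega$ within $R$ of $K$, put $w=\vartheta(u(q),\rho/\delta)$. On $\Omega\cap\{|y-q|<R\}$,

$$-\delta^2\Delta w+f(w)=-\delta\,\partial_t\vartheta\,\Delta\rho=O(\delta).$$

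Let $\omega$ be a common modulus of continuity for $\mathcal U$. Since $f'\ge1$, the maximum principle gives $|s-w|\le\omega(R)+C\delta+2Mb$ on this set. At its center $q$, we obtain $|s-U_u^\delta|\le\omega(R)+o(1)$, uniformly in $q$ and $u$.

Everywhere in $\Omega$, we also have $|s-U_u^\delta|\le Ce^{-c\rho/\delta}$. Lemma 1 now gives

$$\limsup_{\delta\to0}\ \sup_u\ \delta^{-1}\|s-U_u^\delta\|^2\le C\omega(R)+C\sigma(S\setminus K).$$

Let $R\to0$, and then let $K$ exhaust the analytic part of $S$. ∎
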